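# Random Shifts of Order Statistics with an Arbitrary Translator and the Scope of the Sukhatme–Rényi Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $X_{j:m}+T\stackrel d=X_{k:n}$ is studied for an arbitrary independent translator $T$ and an arbitrary non-degenerate parent. For $j<k$ and $m-j\ge n-k$, every $T\ge0$ that is not almost surely zero admits a parent. This parent is unique up to location exactly when the support of $T$ contains $0$. If the equation links the maxima of $n-s$ and $n$ observations, for a fixed $s$ and infinitely many $n$, then the parent cdf must be analytic in the interior of its support. We deduce that only shifted exponential laws have maxima distributed, for all large $n$, as the partial sums of one i.i.d. series with non-zero weights. When the summands need only be independent, the Sukhatme–Rényi decomposition extends to all order statistics of the extinction time of any critical or subcritical continuous-time Markov branching process.

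*Keywords:* characterization; random shifts; order statistics; Sukhatme–Rényi decomposition; branching processes

*MSC:* 62E10, 62G30, 60E07, 60J80

## 1. Introduction and Main Results

Many characterizations of the exponential law state that one order statistic turns into another when an independent random variable, the translator, is added to it. Let $X_{1:n}\le\dots\le X_{n:n}$ be the order statistics of a sample from a cdf $F$ on the real line. Throughout, $F$ is non-degenerate, and nothing else is assumed about it unless stated.

For a standard exponential parent, the Sukhatme–Rényi decomposition reads
$$X_{k:n}\stackrel d=\sum_{i=n-k+1}^{n}\frac{\xi_i}{i},\tag{1}$$
where the $\xi_i$ are independent standard exponential variables. It yields
$$X_{j:m}+T\stackrel d=X_{k:n}\tag{2}$$
for a suitable $T\ge0$ whenever
$$j\le k,\qquad m-j\ge n-k .\tag{3}$$
In all such equations the translator is independent of the order statistic to which it is added.

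Converse results are of two kinds. Wesołowski and Ahsanullah (2004), Ahsanullah et al. (2011) and Castaño-Martínez et al. (2012) solve equations of this type for particular translators, such as exponential variables and their sums. Arnold and Villaseñor (2013) instead build the translator from the parent. Following them, Yanev and Chakraborty (2016) consider
$$X_{n-s:n-s}+T_n\stackrel d=X_{n:n}\tag{4}$$
with $T_n=\sum_{i=n-s+1}^nX_i/i$. They show that one such equation forces exponentiality if the density is analytic and positive at the origin. Milošević and Obradović (2016) and Aleksić et al. (2026) treat other order statistics, again assuming analyticity.

Here the translator is arbitrary. The first theorem decides, for every $T$, whether (2) with $j<k$ in the range (3) is solvable and whether it is a characterization.

**Theorem 1.** *Fix indices satisfying (3) with $j<k$. Let $T$ be a real random variable and $\tau=\operatorname{ess\,inf}T$.*

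*(i) Some non-degenerate $F$ satisfies (2) if and only if $\tau\ge0$ and $P(T>0)>0$.*

*(ii) If $\tau=0$, any two solutions are translates of each other.*

*(iii) If $\tau>0$, there are uncountably many solutions, no two of which are translates.*

Thus a single equation leaves as many parents as translators. A whole sequence of equations is far more restrictive, and analyticity becomes a conclusion.

**Theorem 2.** *Fix $s\ge1$. Suppose that, for infinitely many $n$, (4) holds with some $T_n$. Then, along these $n$, the variables $nT_n$ converge in distribution to some $Y\ge0$ with $P(Y>0)>0$. The interior of the support of $F$ is an interval $(x_0,\infty)$, where $x_0\ge-\infty$. On this interval $F$ is real analytic, $-\log(-\log F)$ is concave, and, with $f=F'$,*
$$F(x)^s=E\exp\{-Yf(x)/F(x)\}.\tag{5}$$
*The law of $Y$ determines $F$ up to location.*

No finite set of sample sizes forces analyticity; see Section 6. Theorem 2 leads to a characterization in which the law of the summands is not prescribed, and the weights need only be nearly equal.

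**Theorem 3.** *Fix $r,s\ge1$ and i.i.d. variables $Y_1,\dots,Y_r$ with any law. Suppose that (4) holds for infinitely many $n$ with*
$$T_n=b_n+\sum_{i=1}^ra_{n,i}Y_i,\qquad a_{n,1}\ne0,\qquad \frac{a_{n,i}}{a_{n,1}}=1+O(1/n).$$
*If $Y_1$ is constant, then $F$ is a Gumbel law. Otherwise*
$$F(x)=\bigl(1-e^{-\lambda(x-c)}\bigr)^d,\qquad x\ge c,$$
*where $\lambda>0$ and $ds$ is a positive integer dividing $r$. In the second case, if $r=s$ and the weights $a_{n,1},\dots,a_{n,r}$ are distinct, then $d=1$.*

This covers the equation of Yanev and Chakraborty with summands unrelated to the parent. It needs infinitely many $n$, so it does not contain their theorem. The case $r=s=1$ gives a converse to (1) for maxima.

**Corollary.** *Let $Y_1,Y_2,\dots$ be i.i.d., and let $a_1,a_2,\dots$ be non-zero reals. If $X_{n:n}\stackrel d=a_1Y_1+\dots+a_nY_n$ for all large $n$, then $F$ is a shifted exponential law.*

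If the summands are merely independent, many other parents appear. Let
$$h(v)=\sum_{i\ge0}h_iv^i,\qquad h_i\ge0\ \ (i\ge2),\qquad h(1)=0,\qquad h>0\ \text{ on }[0,1).\tag{6}$$
The solutions of $F'=h(F)$, $F(0)=0$, are the cdfs of the extinction times of critical and subcritical continuous-time Markov branching processes with one ancestor (Athreya and Ney, 1972, Ch. III).

**Theorem 4.** *Let $F'=h(F)$ on $[0,\infty)$ and $F(0)=0$, with $h$ as in (6).*

*(i) For each $p\ge0$ there are independent, non-negative, infinitely divisible variables $T_1^{(p)},T_2^{(p)},\dots$ such that*
$$X_{k:k+p}\stackrel d=T_1^{(p)}+\dots+T_k^{(p)},\qquad k\ge1.$$
*In particular, every order statistic is infinitely divisible.*

*(ii) For all indices satisfying (3), equation (2) holds with some $T\ge0$.*

The choice $h(v)=1-v$ gives back (1). The choice $h(v)=(1-v)^{1+\gamma}$, $0<\gamma\le1$, gives Pareto laws.

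Some ingredients are known. For $p=0$, Theorem 4(i) combines the branching property with the infinite divisibility of skip-free passage times (Miller, 1967). The new point is a Markov chain that works for every $p$. For maxima, (2) has the form $u^\theta=u*G$. Solutions on a half-line, for kernels with a density, have been studied as nonlinear Volterra equations (Bushell and Okrasiński, 1989), and comparing two solutions through their ratio is a standard device there. Our existence argument follows the usual monotone construction of travelling waves (cf. Weinberger, 1982).

Section 2 states three lemmas. Section 3 lists the steps of the proofs, and Section 4 carries them out. The lemmas are proved in Section 5. Section 6 discusses the limits of the results.

## 2. Preliminaries

Fix indices as in Theorem 1. Let $B_{k,n}$ be the cdf of the beta law with parameters $k$ and $n-k+1$, so that $X_{k:n}$ has cdf $B_{k,n}\circ F$. Put
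$$K=B_{k,n}\circ B_{j,m}^{-1},\qquad \theta=k/j>1,\qquad U=B_{j,m}\circ F .$$
Then (2) is equivalent to
$$K(U(x))=E\,U(x-T),\qquad x\in\mathbb R.\tag{7}$$
We write $\asymp$ for equality up to a factor bounded above and below by positive constants.

**Lemma 1.** *The map $K$ is an increasing homeomorphism of $[0,1]$, with $K(u)<u$ on $(0,1)$ and $K(u)\asymp u^\theta$. There is $\theta_0>1$ such that*
$$K(u')/K(u)\ge(u'/u)^{\theta_0},\qquad 0<u\le u'\le1 .$$

Let $\ell(u)=\log_\theta(-\log u)$ for $0<u<1$. This function is decreasing, and $\ell(u^\theta)=\ell(u)+1$. Also, $\ell(Cu)=\ell(u)+o(1)$ as $u\to0$, for every $C>0$. Let $\Pi$ be the set of smooth functions $\pi$ on $\mathbb R$ with $\pi'>0$ and $\pi(y+1)=\pi(y)+1$.

**Lemma 2.** *For each $\pi\in\Pi$ there is an integer $N\ge1$ such that the increasing homeomorphisms $\psi_\pm(u)=\ell^{-1}\bigl(\pi(\ell(u))\pm N\bigr)$ of $[0,1]$ have the following properties.*

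*(i) $\psi_\pm(u^\theta)=\psi_\pm(u)^\theta$ and $\psi_+(u)=\psi_-(u^{\theta^{2N}})$.*

*(ii) For each $C$ there is $C'$ such that $u\le Cu'$ implies $\psi_\pm(u)\le C'\psi_\pm(u')$.*

*(iii) There is $C$ such that every random variable $W$ with values in $[0,1]$ satisfies*
$$\psi_+(EW)\le C\,E\psi_+(W),\qquad E\psi_-(W)\le C\,\psi_-(EW).$$

The last lemma concerns the transform
$$Z(t,z)=\int_{-\infty}^\infty e^{-zx}F(x)^t\,dx,\qquad t,z>0 .$$

**Lemma 3.** *Suppose that $F$ vanishes to the left of $x_0\ge-\infty$. Suppose that $V=-\log F$ is analytic on $(x_0,\infty)$, that $V''>0$, and that $-V'$ maps this interval onto $(0,\infty)$, with inverse $x(\sigma)$. Put*
$$\Phi(\sigma)=V(x(\sigma)),\qquad w=\frac1{\Phi'},\qquad R=\frac{w'^2}{12w}-\frac{w''}8 .$$
*Then, for fixed $s$ and $\sigma>0$, as $t\to\infty$,*
$$
\begin{aligned}
-\frac1s\log\frac{Z(t+s/2,t\sigma)}{Z(t-s/2,t\sigma)}
={}&\Phi-\frac{\sigma w'}{2tw}\\
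&+\frac{\sigma}{t^2}\Bigl[\sigma R'+2R-\frac{w''}{12}+\frac{s^2}{24}(2\Phi'+\sigma\Phi'')\Bigr]+O(t^{-3}).
\end{aligned}\tag{8}
$$

## 3. Outline of the Main Steps in the Proofs

**Step 1:** Show that (7) forces $T\ge0$, and construct a solution by monotone iteration.

**Step 2:** For $\tau=0$, align two solutions at a very low quantile and bound their ratio.

**Step 3:** For $\tau>0$, attach a solution to each $\pi\in\Pi$, and distinguish these solutions by their left tails.

**Step 4:** Under the assumptions of Theorem 2, express the limit of $Ee^{-\sigma nT_n}$ through the Legendre transform of $\log F$, and recover $F$ from it.

**Step 5:** Under the assumptions of Theorem 3, use (8) to show that $Y$ is constant or has a gamma law.

**Step 6:** Find the admissible exponents $d$.

**Step 7:** Under the assumptions of Theorem 4, show that the densities of $X_{k:k+p}$, $k\ge1$, solve the backward equations of a chain whose downward jumps have size one.

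Steps 1–3 prove Theorem 1, and Step 4 proves Theorem 2. Steps 5–6 prove Theorem 3, and Step 7 proves Theorem 4.

## 4. Proofs of the Steps in Section 3

For non-decreasing $W:\mathbb R\to[0,1]$ put $\mathcal KW(x)=K^{-1}(EW(x-T))$. The operator $\mathcal K$ preserves order, commutes with translations, and is continuous under pointwise convergence. Equation (7) says that $\mathcal KU=U$.

The right-continuous version of a fixed point is again a fixed point. Its limits at $\pm\infty$ are fixed by $K$, so they lie in $\{0,1\}$.

### 4.1. Proof of Step 1

Let $U$ solve (7), and suppose that $g=P(T\le-a)>0$ for some $a>0$. Then $K(U(x))\ge gU(x+a)$. Hence $U>0$ everywhere and $K(U)/U\ge g$. By Lemma 1 this fails as $x\to-\infty$. So $T\ge0$. If $T=0$ almost surely, then $K(U)=U$, and $U$ is degenerate.

Conversely, let $T\ge0$ and $P(T>0)>0$. For $0<\delta<1$, iterate the map
$$W\mapsto\max\{\mathcal KW,\ \delta\mathbf 1_{[0,\infty)}\}$$
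starting from $0$. The iterates increase to a non-decreasing function $U_\delta$. It vanishes on $(-\infty,0)$ and satisfies $0\le U_\delta-\mathcal KU_\delta\le\delta$. Its limit $u$ at $+\infty$ satisfies $u\ge\delta$ and $K(u)\ge u$, so $u=1$.

Translate $U_\delta$ so that it is at most $1/2$ on $(-\infty,0)$ and at least $1/2$ on $(0,\infty)$. By Helly's theorem these functions converge pointwise along some sequence $\delta\to0$. The limit is a fixed point of $\mathcal K$, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Its right-continuous version is a cdf solving (7). It is non-degenerate, since otherwise (7) would give $T=0$.

### 4.2. Proof of Step 2

Let $\tau=0$, and let $U_1,U_2$ be solutions. For $0<\delta<1$ put
$$x_i=\inf\{x:U_i(x)\ge\delta\},\qquad \Delta=\Delta(\delta)=x_2-x_1 .$$
Fix $\varepsilon>0$, and let $g=P(T\le\varepsilon)>0$.

The function $W(x)=U_2(x+\Delta+2\varepsilon)$ is a solution, and $W(x_1-2\varepsilon)\ge\delta$. Applying $K(W(x))\ge gW(x-\varepsilon)$ twice gives
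$$K(W(x_1))\ge gK^{-1}(g\delta).$$
Let $c=\max\{1,\ \sup_{x\ge x_1}U_1(x)/W(x)\}$, which is finite. Then $U_1\le cW+\delta$ on the whole line, so (7) gives $K(U_1)\le cK(W)+\delta$. Divide by $K(W(x))$ at the points $x\ge x_1$ where $U_1\ge W$, and use Lemma 1. We obtain
$$c^{\theta_0}\le c+\frac{\delta}{gK^{-1}(g\delta)}=c+O(\delta^{1-1/\theta}).$$
Therefore $c\to1$ as $\delta\to0$. By symmetry, uniformly in $x$,
$$U_1(x)\le U_2(x+\Delta+2\varepsilon)+o(1),\qquad U_2(x)\le U_1(x-\Delta+2\varepsilon)+o(1).$$
These inequalities keep $\Delta(\delta)$ bounded. Let $\Delta_0$ be a limit point. For every $\varepsilon>0$,
$$U_1(x)\le U_2(x+\Delta_0+3\varepsilon),\qquad U_2(x)\le U_1(x-\Delta_0+3\varepsilon).$$
Right-continuity gives $U_1(x)=U_2(x+\Delta_0)$.

### 4.3. Proof of Step 3

Let $\tau>0$, and fix one solution $U$. For $\varepsilon>0$, (7) gives
$$P(T\le\tau+\varepsilon)\,U(x-\tau-\varepsilon)\le K(U(x))\le U(x-\tau).\tag{9}$$
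In particular, $U>0$ everywhere. Put $\Lambda=\ell\circ U$ near $-\infty$. By (9) and Lemma 1, as $x\to-\infty$,
$$\Lambda(x-\tau)-o(1)\le\Lambda(x)+1\le\Lambda(x-\tau-\varepsilon)+o(1).$$

Take $y_i\to-\infty$ and $N_i=\lfloor\Lambda(y_i)\rfloor$. The functions $\Lambda(y_i+\cdot)-N_i$ are monotone, and the first inequality makes them locally uniformly bounded. Along a subsequence they converge pointwise to a function $\Lambda_*$. Outside a countable set,
$$\Lambda_*(x-\tau)=\Lambda_*(x)+1 .\tag{10}$$

Now fix $\pi\in\Pi$, and take $N$ and $\psi_\pm$ from Lemma 2. Lemma 1 and Lemma 2(i),(ii) give $\psi_\pm(K(u))\asymp\psi_\pm(u)^\theta$. Hence (7) and Lemma 2(iii) give, for some constant $C$,
$$E\psi_+(U(x-T))\ge C^{-1}\psi_+(U(x))^\theta,\qquad E\psi_-(U(x-T))\le C\psi_-(U(x))^\theta .\tag{11}$$
For $0<a<1$ define
$$W_1(x)=a\,\psi_+(U(x+N\tau)),\qquad W_2(x)=\min\{1,\ a^{-1}\psi_-(U(x-N\tau))\}.$$
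Since $K(u)\asymp u^\theta$ and $\theta>1$, (11) shows that, for small $a$,
$$W_1\le\mathcal KW_1,\qquad \mathcal KW_2\le W_2 .$$
The second inequality is trivial where $W_2=1$.

Iterating the upper bound in (9) gives $U(x+N\tau)^{\theta^{2N}}\le C\,U(x-N\tau)$. By Lemma 2(i),(ii), it follows that $W_1\le W_2$ for small $a$.

The iterates of $\mathcal K$ on $W_1$ therefore increase to a fixed point between $W_1$ and $W_2$. Its right-continuous version $U_\pi$ lies between the same bounds. It is a cdf, because $W_2(-\infty)=0$ and $W_1(+\infty)>0$.

By (10), both $\ell(W_1(y_i+x))-N_i$ and $\ell(W_2(y_i+x))-N_i$ tend to $\pi(\Lambda_*(x))$ for almost every $x$. Hence
$$\ell(U_\pi(y_i+x))-N_i\longrightarrow\pi(\Lambda_*(x))\quad\text{for almost every }x.\tag{12}$$

Modulo $1$, the function $\Lambda_*$ has period $\tau$ almost everywhere. Let $\rho$ be its distribution on the circle $\mathbb R/\mathbb Z$ when $x$ is uniform on a period. Suppose that $U_{\pi_1}=U_{\pi_2}(\cdot+\Delta)$. Then (12) gives $\pi_1(\Lambda_*(x))=\pi_2(\Lambda_*(x+\Delta))$ almost everywhere. So $\pi_1$ and $\pi_2$ carry $\rho$ to the same measure.

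However, $\rho$ has uncountably many images under $\Pi$. If $\rho$ is not uniform, only finitely many rotations preserve it. If $\rho$ is uniform, every smooth positive density is an image. This completes the proof of Theorem 1.

### 4.4. Proof of Step 4

By Step 1, $T_n\ge0$. Fix one admissible $n$ and some $a>0$ with $P(T_n\le a)>0$. Then (4) gives
$$F(x-a)\le CF(x)^{n/(n-s)} .$$
So $F$ decays faster than any exponential at $-\infty$. Consequently $Z$ is finite, and for all admissible $n$,
$$Ee^{-zT_n}=Z(n,z)/Z(n-s,z).\tag{13}$$

For $\sigma>0$, the function $\varphi_\sigma(x)=F(x)e^{-\sigma x}$ is integrable and upper semicontinuous, and it vanishes at $\pm\infty$. Write its maximum as $e^{-L(\sigma)}$, so that
$$L(\sigma)=\min_x\{\sigma x-\log F(x)\}.$$
The function $L$ is concave, and every minimizer is a supergradient of $L$. Outside a countable set of $\sigma$, therefore, $L$ is differentiable and the minimizer is unique, equal to $x(\sigma)=L'(\sigma)$.

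Fix such a $\sigma$. The compact sets $\{\varphi_\sigma\ge e^{-L(\sigma)-\varepsilon}\}$ shrink to $\{x(\sigma)\}$ as $\varepsilon\downarrow0$. They have positive Lebesgue measure, by right-continuity. So the probability measures proportional to $\varphi_\sigma^{n-s}dx$ concentrate on each of them as $n\to\infty$. Since $F=\varphi_\sigma e^{\sigma x}$, (13) gives
$$Ee^{-\sigma(n-s)T_n}=\frac{\int F^s\varphi_\sigma^{n-s}\,dx}{\int\varphi_\sigma^{n-s}\,dx}\longrightarrow F(x(\sigma))^s=e^{-s(L(\sigma)-\sigma L'(\sigma))}.\tag{14}$$

From $F(+\infty)=1$ and $F(x)\le\min\{1,Ce^x\}$ we get $L(0+)=0$. By concavity,
$$0\le L(\sigma)-\sigma L'(\sigma)\le2L(\sigma)-L(2\sigma)\to0\qquad(\sigma\downarrow0).$$
The continuity theorem for Laplace transforms now shows that $nT_n$ converges in law to a finite $Y\ge0$.

Put $\Phi(\sigma)=-s^{-1}\log Ee^{-\sigma Y}$. This function is analytic and concave on $(0,\infty)$. By (14), $(L/\sigma)'=-\Phi/\sigma^2$ almost everywhere. Since $L$ is locally Lipschitz, it is analytic. Thus there are no exceptional $\sigma$, and
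$$F(x(\sigma))=e^{-\Phi(\sigma)},\qquad x'(\sigma)=-\Phi'(\sigma)/\sigma,\qquad\sigma>0 .\tag{15}$$

Let $x_0=\lim_{\sigma\to\infty}x(\sigma)$. For $x<x_0$ we have $F(x)\le e^{-\sigma(x(\sigma)-x)}\to0$, so $F(x)=0$. If $Y=0$ almost surely, then $x(\sigma)\equiv x_0$ and $F(x_0)=1$, contrary to non-degeneracy. Hence $\Phi'>0$.

As $\Phi'$ is non-increasing, (15) gives $x(0+)=\infty$. So $x(\cdot)$ is an analytic diffeomorphism of $(0,\infty)$ onto $(x_0,\infty)$. It follows from (15) that $F$ is analytic there, with $f/F=\sigma$ at the point $x(\sigma)$. This proves (5). Equations (15) also determine $F$ from $\Phi$ up to location.

Finally, the derivative of $-\log(-\log F)$ at $x(\sigma)$ is $\sigma/\Phi(\sigma)$. This is non-decreasing in $\sigma$, hence non-increasing in $x$.

### 4.5. Proof of Step 5

If $Y_1$ is constant, so is $Y$. If $Y$ is constant, then $\Phi$ is linear and (15) gives a Gumbel law. In that case (13) shows that $T_n$ is constant, and hence so is $Y_1$. From now on, assume that $Y_1$ and $Y$ are non-degenerate. Then $\Phi''<0$.

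The sequence $na_{n,1}$ is bounded. Otherwise, along a subsequence, the probability that $nT_n$ lies in any fixed bounded interval would be asymptotically at most the largest atom of $Y_1$, contradicting tightness. It follows that $nb_n$ is bounded too.

Pass to a subsequence along which $na_{n,1}\to a$ and $nb_n\to b$. Then $Y\stackrel d=b+a\sum_iY_i$, so $a\ne0$. Replacing $Y_i$ by $aY_i+b/r$, we may assume that
$$Y\stackrel d=Y_1+\dots+Y_r,\qquad Y_i\ge0,\qquad na_{n,i}\to1,\qquad nb_n\to0 .$$

Put $t=n-s/2$, $\beta_n=tb_n/s$ and $\varepsilon_{n,i}=ta_{n,i}-1$. Let $\varepsilon_n$ be the average of the $\varepsilon_{n,i}$. Then $\varepsilon_n\to0$ and $\varepsilon_{n,i}=\varepsilon_n+O(1/t)$.

Lemma 3 applies, by (15). By (13) and Taylor's formula, the left side of (8) equals
$$
\begin{aligned}
&\beta_n\sigma+\frac1r\sum_{i=1}^r\Phi\bigl((1+\varepsilon_{n,i})\sigma\bigr)\\
&\qquad=\Phi+\beta_n\sigma+\varepsilon_n\sigma\Phi'+\kappa_n\sigma^2\Phi''+O(|\varepsilon_n|^3+t^{-3}),
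\end{aligned}\tag{16}
$$
where $\kappa_n=\sum_i\varepsilon_{n,i}^2/(2r)$.

Since $\Phi'$ is strictly decreasing, comparing (8) with (16) at two values of $\sigma$ gives $|\varepsilon_n|+|\beta_n|\le C(t^{-1}+\varepsilon_n^2)$. So $\varepsilon_n$ and $\beta_n$ are $O(1/t)$.

A finite-dimensional space of functions is closed under pointwise limits. The terms of order $1/t$ therefore show that $\sigma w'/w$ lies in the span of $\sigma$ and $\sigma\Phi'$. That is, for some constants $\alpha,\beta$,
$$w'=\alpha+\beta w .\tag{17}$$
The terms of order $1/t^2$ then show that the square bracket in (8) lies in the span of $1$, $\Phi'$ and $\sigma\Phi''$. Since $\Phi'=1/w$, there are constants $c_1,c_2,c_3$ with
$$\sigma\Bigl(R-\frac{c_1}{w}\Bigr)'=c_2+\frac{c_3}{w}-2R+\frac{w''}{12}.\tag{18}$$

Suppose that $\beta\ne0$. Then $w=Ce^{\beta\sigma}-\alpha/\beta$ with $C\ne0$. Apart from the factor $\sigma$, everything in (18) is a rational function of $e^{\beta\sigma}$. Since $\sigma$ is not such a function, $R-c_1/w$ is constant. But (17) gives
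$$R=\frac{(\alpha+\beta w)^2}{12w}-\frac{\beta(\alpha+\beta w)}8 .$$
In this Laurent polynomial the coefficient of $w$ is $-\beta^2/24\ne0$, a contradiction.

Hence $\beta=0$ and $w=(\sigma+\mu)/d$ for constants $d,\mu$. Here $d>0$ because $\Phi''<0$, and $\mu>0$ because $w>0$ and $\Phi(0+)=0$. Thus
$$\Phi(\sigma)=d\log(1+\sigma/\mu).$$
By (15), $F(x)=(1-e^{-\lambda(x-c)})^d$ with $\lambda=\mu/d$. Also, $Y_1$ has the gamma law with shape $ds/r$ and rate $\mu$.

### 4.6. Proof of Step 6

Rescale so that $\lambda=1$, and hence $\mu=d$. Evaluating the beta integrals in (13) gives
$$C_n\frac{\Gamma(d(n-s)+1+z)}{\Gamma(dn+1+z)}=e^{-b_nz}\prod_{i=1}^r\Bigl(1+\frac{a_{n,i}z}{d}\Bigr)^{-ds/r}.$$
The logarithmic derivative of the right side is rational. That of the left side has infinitely many poles unless $ds$ is an integer. In the integer case it has exactly $ds$ poles, each with residue $-1$.

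So the weights take $ds$ distinct values, each with multiplicity $r/(ds)$. In particular, $ds$ divides $r$. If the weights are distinct, then $ds=r$, and $r=s$ gives $d=1$.

### 4.7. Proof of Step 7

By convexity, $0<h(v)\le h_0(1-v)$ on $[0,1)$. So $F(x)<1$ for all $x$, and $F(x)\to1$. Moreover,
$$\frac{h(v)}{1-v}=h_0-\sum_{i\ge1}g_iv^i,\qquad g_i=\sum_{l>i}h_l\ge0 .$$

Fix $p\ge0$. The density of $X_{k:k+p}$ is
$$f_k=\frac{(k+p)!}{(k-1)!\,p!}\,F^{k-1}(1-F)^p\,h(F).$$
Logarithmic differentiation gives, for $x>0$,
$$\frac{f_k'}{f_k}=\frac{(k-1)h_0}{F}-c_k+\sum_{i\ge1}\bigl[(k+i)h_{i+1}+pg_i\bigr]F^i,\qquad c_k=ph_0-kh_1 .$$
Now $F^if_k$ is a positive multiple of $f_{k+i}$. Hence
$$f_k'=\mu_kf_{k-1}-c_kf_k+\sum_{i\ge1}\nu_{k,i}f_{k+i},\qquad \mu_k=(k+p)h_0,\quad\nu_{k,i}\ge0 .$$
For $k=1$ the first term is absent and $f_1(0)=\mu_1$. For $k\ge2$ we have $f_k(0)=0$. Every $f_k$ tends to $0$ at infinity.

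Let $\phi_k(z)=Ee^{-zX_{k:k+p}}$ and $\phi_0=1$. Integration by parts and monotone convergence give
$$(z+c_k)\phi_k=\mu_k\phi_{k-1}+\sum_{i\ge1}\nu_{k,i}\phi_{k+i},\qquad z\ge0 .\tag{19}$$
At $z=0$ this reads $c_k=\mu_k+\sum_i\nu_{k,i}$.

Let $J$ be the minimal Markov chain that jumps from $k\ge1$ to $k-1$ at rate $\mu_k$, and to $k+i$ at rate $\nu_{k,i}$. Start it at $k$, and let $\zeta_M$ be its exit time from $\{k,\dots,M\}$. By (19) and optional stopping,
$$\phi_k(z)=E\bigl[e^{-z\zeta_M}\phi_{J(\zeta_M)}(z)\bigr],\qquad z>0 .$$
The chain exits either at $k-1$ or above $M$. Since $F<1$ everywhere, $\phi_l(z)\to0$ as $l\to\infty$. Letting $M\to\infty$, we get
$$\phi_k(z)=\phi_{k-1}(z)\,Ee^{-zT_k^{(p)}},$$
where $T_k^{(p)}$ is the passage time from $k$ to $k-1$. Letting $z\downarrow0$ shows that this time is almost surely finite. This proves the decomposition in (i).

Dividing (19) by $\phi_k$ gives
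$$Ee^{-zT_k^{(p)}}=\frac{\mu_k}{\mu_k+z+\sum_i\nu_{k,i}(1-\phi_{k+i}/\phi_k)} .$$
Each $\phi_{k+i}/\phi_k$ is the Laplace transform of a probability law. So $T_k^{(p)}$ is distributed as a subordinator evaluated at an independent exponential time, and is infinitely divisible.

For (ii), use the identity
$$F^{k-1}(1-F)^pf=\sum_{i\ge0}F^{k+i-1}(1-F)^{p+1}f .$$
It shows that the law of $X_{k:n}$ is a mixture of the laws of $X_{k+i:n+1+i}$, $i\ge0$. By (i), each of these is the law of $X_{k:n+1}$ plus an independent non-negative variable. The same is then true of the mixture.

Under (3), repeating this step leads from $X_{j:m}$ to $X_{j:j+n-k}$. Part (i), with $p=n-k$, leads from there to $X_{k:n}$.

## 5. Proofs of the Lemmas

**Proof of Lemma 1.** With $v=B_{j,m}^{-1}(u)$,
$$K'(u)=Cv^{k-j}(1-v)^{(n-k)-(m-j)} .$$
This is strictly increasing, so $K$ is strictly convex. Hence $K(u)<u$ and $uK'(u)/K(u)>1$ on $(0,1)$.

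As $u\to0$, we have $K'(u)\sim C'u^{\theta-1}$. So $K(u)\asymp u^\theta$ and $uK'/K\to\theta>1$. As $u\to1$, we have $uK'/K\to K'(1-)\in(1,\infty]$. Therefore $\theta_0=\inf uK'/K$ exceeds $1$, and integration gives the last claim. ∎

**Proof of Lemma 2.** Part (i) follows from the definitions. Let $\psi=\ell^{-1}\circ\pi\circ\ell$, so that $\psi_\pm=\psi^{\theta^{\pm N}}$. Write $\psi(e^{-y})=e^{-\eta(y)}$ for $y>0$.

The function $\eta$ is smooth, $\eta'>0$, and $\eta(\theta y)=\theta\eta(y)$. So $\eta'$ lies between two positive constants, which gives (ii). Also $\eta''(y)=O(1/y)$.

For $a>0$ and $u=e^{-y}$,
$$\frac{u^2(\psi^a)''(u)}{\psi(u)^a}=a\eta'(a\eta'-1)-a\eta'' .$$
Choose $N$ so that $\theta^N\inf\eta'\ge2$ and $\theta^{-N}\sup\eta'\le1/2$. Then $\psi_+$ is convex and $\psi_-$ is concave on some interval $[0,u_0]$. Continue both along their tangents at $u_0$. This gives a convex function $\asymp\psi_+$ and a concave function $\asymp\psi_-$ on $[0,1]$. Jensen's inequality yields (iii). ∎

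**Proof of Lemma 3.** Put $L(\sigma)=\sigma x(\sigma)+V(x(\sigma))$ and $q(\sigma)=V''(x(\sigma))$. Then $x'=-1/q$, $L-\sigma L'=\Phi$ and $q=\sigma w$.

The convex function $V(x)+\sigma x$ has a non-degenerate minimum at $x(\sigma)$. Laplace's method gives, locally uniformly in $\sigma$,
$$\log Z(t,t\sigma)=-tL+\frac12\log\frac{2\pi}{tq}+\frac{L_1}{t}+\frac{L_2}{t^2}+O(t^{-3}).\tag{20}$$
Here $L_2$ is smooth and, since $d/dx=-q\,d/d\sigma$,
$$L_1=\frac{5V'''^2}{24V''^3}-\frac{V''''}{8V''^2}=\frac{q'^2}{12q}-\frac{q''}8 .$$
Substituting $q=\sigma w$ gives $\sigma L_1=(w-\sigma w')/12+\sigma^2R$. Hence
$$(\sigma L_1)'=\sigma\bigl(\sigma R'+2R-w''/12\bigr).$$

Now hold $z=t\sigma$ fixed, and regard the explicit terms of (20) as functions of $t$. Noting that $tq=zw$, we find
$$\partial_t(tL)=\Phi,\qquad \partial_t^3(tL)=\frac{2\sigma\Phi'+\sigma^2\Phi''}{t^2},$$
$$\partial_t\log(tq)=-\frac{\sigma w'}{tw},\qquad \partial_t\frac{L_1}{t}=-\frac{(\sigma L_1)'}{t^2}.$$
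Apply the central difference formula
$$\frac{g(t+s/2)-g(t-s/2)}{s}=g'(t)+\frac{s^2}{24}g'''(t)+O\Bigl(\sup_{|t'-t|\le s/2}|g^{(5)}(t')|\Bigr)$$
to each explicit term. All contributions not listed above are $O(t^{-3})$, and (8) follows. ∎

## 6. Concluding Remarks

**Finitely many sample sizes do not force analyticity.** Fix $N$ and a non-zero smooth function $\eta$ with compact support in $(0,\infty)$. For small $\varepsilon>0$, the function $F(x)=1-e^{-x}+\varepsilon\eta(x)$, $x\ge0$, is a cdf that is not analytic on $(0,\infty)$.

Let $Z_0$ be the transform $Z$ for $\varepsilon=0$. Since $1/Z_0(n,z)$ is a polynomial in $z$,
$$Z(n,z)=Z_0(n,z)\bigl(1+\varepsilon\hat\eta_n(z)\bigr).$$
Here the hat denotes the Laplace transform, and $\eta_n$ is supported in the support of $\eta$ and bounded uniformly in small $\varepsilon$. For small $\varepsilon$ and $2\le n\le N$, a Neumann series gives
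$$\frac{Z(n,z)}{Z(n-1,z)}=\frac{n}{n+z}\bigl(1+\hat\omega_n(z)\bigr),\qquad\int_0^\infty e^{Ny}|\omega_n(y)|\,dy<1 .$$
This is the transform of the positive function $ne^{-nx}\bigl(1+\int_0^xe^{ny}\omega_n(y)\,dy\bigr)$, whose integral is $1$. So (4) holds with $s=1$ for all $2\le n\le N$.

**The branching condition is not necessary.** Let $F(x)=1-(1+\gamma x)^{-1/\gamma}$, $x\ge0$, with $\gamma>1$. Then $h(v)=(1-v)^{1+\gamma}$ has $h_3<0$.

By (1), $W=1+\gamma X_{j:m}$ is a product of independent Pareto variables. These are generalized gamma convolutions (Thorin, 1977), and that class is closed under independent products (Bondesson, 2015). Hence $W$ is self-decomposable: for each $c\ge1$, the variable $cW$ is distributed as $W$ plus an independent non-negative term.

Under (3), the exponential case gives $1+\gamma X_{k:n}\stackrel d=e^{\gamma S}W$ with an independent $S\ge0$. Mixing over $S$ shows that the conclusion of Theorem 4(ii) still holds.

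**What remains open.** Theorem 1 settles existence and uniqueness for a single equation with $j<k$ in the range (3). For the whole sequence (4), Theorem 2 gives a necessary condition and Theorem 4 a sufficient one, and we have not closed the gap between them. By Theorem 2, the remaining task is to identify which laws can occur as the limit $Y$.
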